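\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\SK}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Existence of optimal positive definite preconditioners for stable nonsymmetric systems with application to multilevel Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Size-independent convergence of GMRES with a symmetric positive definite (SPD) preconditioner is usually derived from a sector condition, whereas methods based on symmetrization or on the normal equations need only a bounded condition number. We show that a bounded condition number is also enough for GMRES, provided that the preconditioner may be replaced by a spectrally equivalent one. There is an absolute constant $m$ such that, for $0<\varepsilon\le 1/2$, every real nonsingular matrix $A$ has an SPD preconditioner of condition number at most $(\kappa(A)/\varepsilon)^{2m}$ with which GMRES reduces the residual by the factor $\varepsilon$ every $8m$ steps. For real multilevel Toeplitz matrices with a continuous generating function and uniformly bounded inverses, the same convergence is obtained with an SPD preconditioner of linear cost, for any number of levels. For such matrices on cubic grids, we also ask whether an optimal preconditioner can be Hermitian Toeplitz with a positive continuous generating function. This is always possible for one and two levels, and can be impossible for three or more. The constants are very large, so these are existence results and not practical algorithms.
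\end{abstract}
\end{frontmatter}

\section{Introduction}

A real nonsymmetric Toeplitz system becomes symmetric when the order of its equations is reversed. Pestana and Wathen \cite{PW} used this observation to solve such systems by the minimal residual (MINRES) method with a symmetric positive definite (SPD) preconditioner, and the approach has been extended to multilevel matrices \cite{Pestana,LiHon,HonEtAl}. Like the passage to the normal equations, symmetrization has the advantage that a bound on a condition number guarantees size-independent convergence. The generalized minimal residual (GMRES) method has no such guarantee: it can stagnate for $n-1$ steps on an orthogonal matrix of order $n$ \cite{NRT}.

Huang, Hon, Chou and Lei \cite{HHCL} argued that both symmetrization and normalization can be dispensed with. They proved this for multilevel Toeplitz matrices whose generating function satisfies the sector condition
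\begin{equation}\label{sector}
\operatorname{Re}f>0,\qquad |\operatorname{Im}f|\le \mathrm{const}\cdot\operatorname{Re}f ,
\end{equation}
for which the symmetric part is an ideal preconditioner for GMRES. Related analyses \cite{Spillane,QLHH} also rely on a positive definite symmetric part. Condition \eqref{sector} is much stronger than what MINRES needs. This leaves the question of whether SPD preconditioning of the original system can match symmetrization in general.

In this work we answer that question, with three results.
\begin{itemize}
\item[\bf (i)] Every real nonsingular matrix $A$ has an SPD preconditioner with which GMRES gains a prescribed factor $\varepsilon\le1/2$ in an absolute number of steps. The condition number of the preconditioner is polynomial in $\kappa(A)/\varepsilon$ and does not depend on the order of $A$ (Theorem \ref{thm:ideal}). Hence, whenever two-sided preconditioning by an SPD matrix gives a bounded condition number, a spectrally equivalent SPD matrix makes two-sided preconditioned GMRES optimal (Theorem \ref{thm:equiv}). These preconditioners are ideal in the sense that no bound on their cost is claimed.
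\item[\bf (ii)] For real multilevel Toeplitz matrices with a continuous generating function and uniformly bounded inverses, the preconditioner and its inverse can be taken to have a bounded number of nonzero entries per row (Theorem \ref{thm:sparse}).
\item[\bf (iii)] For the matrices in (ii) on cubic grids with one or two levels, the Hermitian Toeplitz matrix generated by $|f|e^{-\arg f}$ is an optimal preconditioner (Theorem \ref{thm:two}). With three or more levels there is a real banded example for which no Toeplitz preconditioner with a positive continuous generating function is optimal (Theorem \ref{thm:three}).
\end{itemize}

The effect of positive definite factors and of congruences on eigenvalues is a classical subject \cite{Ballantine,FJ}, and canonical forms under congruence are known \cite{HS}. Those reductions can be arbitrarily ill-conditioned, and eigenvalues alone do not control GMRES. To our knowledge, the dimension-free statement (i) is new. Its proof splits off definite blocks until the remainder is small, and then cancels the remainder against a part of the matrix reserved in advance. This cancellation borrows the notion of a metabolic form from the algebraic theory of knot cobordism \cite{Levine}. Result (ii) uses Berg's gradual exchange technique \cite{Berg}. The example in (iii) builds on the singular quarter-plane operators of Douglas and Howe \cite{DH}, and its obstruction is analogous to the corner invariants of Hayashi \cite{Hayashi}.

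Section \ref{sec:prelim} collects notation and known facts. Section \ref{sec:ideal} constructs the ideal preconditioner, and Section \ref{sec:pde} applies it to all-at-once systems that violate \eqref{sector}. Results (ii) and (iii) are proved in Section \ref{sec:main}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation and GMRES}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\kappa(A)=\|A\|\|A^{-1}\|$. For real $A$, let $\HH(A)=(A+A^\top)/2$ and $\SK(A)=(A-A^\top)/2$. The orthogonal projection onto a subspace $X$ is $\Pi_X$, and $A_X=\Pi_XA|_X$ is the compression of $A$ to $X$. The subspace is \emph{isotropic} for $A$ if $A_X=0$.

Left, two-sided and right preconditioning by $P$ mean that GMRES is applied to
\begin{equation}\label{three}
B=P^{-1}A,\qquad B=P^{-1/2}AP^{-1/2},\qquad B=AP^{-1},
\end{equation}
respectively. Its residuals satisfy
\[
\|\mathbf r_k\|=\min\{\|p(B)\mathbf r_0\|:\ \deg p\le k,\ p(0)=1\}.
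\]
A sequence of preconditioners is \emph{optimal} if $\|\mathbf r_k\|\le C\omega^k\|\mathbf r_0\|$ for all sufficiently large matrix sizes, with $C$ and $\omega<1$ independent of the size, of $k$ and of $\mathbf r_0$. In particular,
\begin{equation}\label{target}
\|(I-B^8)^m\|\le\varepsilon
\end{equation}
implies $\|\mathbf r_k\|\le\varepsilon^{\lfloor k/(8m)\rfloor}\|\mathbf r_0\|$, even if GMRES is restarted every $8m$ steps.

\subsection{Multilevel Toeplitz matrices and operators}

Let $\T$ be the unit circle and $\N=\{0,1,\dots\}$. Let $J_n$ be the lower shift matrix of order $n$, and put $J_n^{(j)}=J_n^j$ and $J_n^{(-j)}=(J_n^\top)^j$ for $j\ge0$. A function $f\in C(\T^d)$ with Fourier coefficients $a_{\mathbf j}$ generates the $d$-level Toeplitz matrix
\begin{equation}\label{toeplitz}
T_{\mathbf n}[f]=\sum_{\mathbf j}a_{\mathbf j}\,J_{n_1}^{(j_1)}\otimes\cdots\otimes J_{n_d}^{(j_d)},
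\end{equation}
whose norm is at most $\|f\|_\infty$. We write $T_n[f]$ when $\mathbf n=(n,\dots,n)$. We call $f$ \emph{stable} if $T_n[f]$ is invertible for all large $n$, with uniformly bounded inverses.

Let $T_\infty[f]$ be the operator $(a_{\mathbf i-\mathbf j})$ on $\ell^2(\N^d)$. For $\sigma\in\{\pm1\}^d$, put $f_\sigma(z)=f(z_1^{\sigma_1},\dots,z_d^{\sigma_d})$. The following classical facts are needed only for $d\le2$, and for trigonometric polynomials with $d=3$.

\begin{lemma}[see \cite{Kozak,DH} and {\cite[Chapters 2, 7 and 8]{BS}}]\label{lem:known}
Let $f\in C(\T^d)$.
\begin{itemize}
\item[\bf (i)] $f$ is stable if and only if all the operators $T_\infty[f_\sigma]$ are invertible.
\item[\bf (ii)] For $d=1$, $T_\infty[f]$ is invertible if and only if $f=e^h$ with $h$ continuous.
\item[\bf (iii)] For $d\ge2$, $T_\infty[f]$ is Fredholm if and only if $T_\infty[f|_{z_i=\zeta}]$ is invertible on $\ell^2(\N^{d-1})$ for every $i$ and every $\zeta\in\T$. For $d=2$ this holds if and only if $f=e^h$ with $h$ continuous, and the index is then zero.
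\end{itemize}
\end{lemma}

If $h_\pm$ have absolutely convergent Fourier series supported in $\pm\N^d$, then
\begin{equation}\label{factor}
T_\infty[e^{h_-+h_+}f]=T_\infty[e^{h_-}]\,T_\infty[f]\,T_\infty[e^{h_+}],
\end{equation}
and the two outer factors are invertible.

\section{Ideal preconditioner for nonsymmetric systems}\label{sec:ideal}

All matrices in this section are real. We fix a number $t\ge2$ and put $q(z)=1-z^8$.

\subsection{Admissible matrices}

Let $a$ be a positive integer. A matrix is \emph{$a$-bounded} if its norm is at most $t^a$. A square matrix is \emph{$a$-regular} if it and its inverse are $a$-bounded. An $a$-regular matrix $A$ is \emph{$a$-admissible} if there are an $a$-regular SPD matrix $M$ and an exponent $1\le j\le a$ with
\[
\|q(MA)^j\|\le1/t .
\]
The empty matrix counts as admissible. We write $A\cong A'$ if $A'=S^\top AS$ with $S$ regular.

We usually omit the constant $a$, under the following convention: \emph{the constants in the conclusion of a statement depend only on the constants in its hypotheses, and never on $t$ or on the orders of the matrices.} Since $t\ge2$, numerical factors can be absorbed in powers of $t$.

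\begin{lemma}\label{lem:closure}
\begin{itemize}
\item[\bf (i)] If $A$ is admissible and $A\cong A'$, then $A'$ and $-A$ are admissible.
\item[\bf (ii)] A regular block triangular matrix with two admissible diagonal blocks is admissible.
\item[\bf (iii)] For each $a$ there is an integer $b\geq 1$ with the following property. If $A$ is $a$-admissible with matrix $M$ and exponent $j$, and $\|A'-A\|\le t^{-b}$, then $\|q(MA')^{2j}\|\le1/t$ and $A'$ is $2a$-admissible.
\end{itemize}
\end{lemma}
\begin{proof}
(i) With $M'=S^{-1}MS^{-\top}$ we have $M'A'=S^{-1}(MA)S$. Thus $\|q(M'A')^{jl}\|\le\kappa(S)t^{-l}$, and a bounded $l$ suffices. The claim for $-A$ holds because $q$ is even.

(ii) Let $M_1,M_2$ and $j_1,j_2$ belong to the diagonal blocks, and put $M=M_1\oplus M_2$. The matrix $F=q(MA)^{j_1j_2}$ is bounded and block triangular, and its diagonal blocks have norm at most $1/t$. Hence $\|F^l\|\le t^{-l}+l\,t^{1-l}\|F\|\le1/t$ for a bounded $l$.

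(iii) We have $\|q(MA)^{2j}\|\le t^{-2}$. On the unit ball around $A$, the map $A'\mapsto q(MA')^{2j}$ has a Lipschitz constant $t^{C(a)}$. For large $b$ we therefore get $\|q(MA')^{2j}\|\le2t^{-2}\le1/t$, as well as $\|(A')^{\pm1}\|\le2t^a\le t^{2a}$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $A$ be regular, let $Z$ be bounded, and suppose that $A_1=Z^\top AZ$ is regular. Let the columns of $W$ and $W'$ be orthonormal bases of $(\operatorname{ran}AZ)^\perp$ and $(\operatorname{ran}A^\top Z)^\perp$. Then $[Z,W]$ and $[W',Z]$ are regular, and they give congruences
\[
A\cong\begin{bmatrix}A_1&*\\0&W^\top AW\end{bmatrix},\qquad
A\cong\begin{bmatrix}W'^\top AW'&*\\0&A_1\end{bmatrix}
\]
with regular diagonal blocks.
\end{lemma}
\begin{proof}
The matrix $[Z,W]$ is square. If $x=Zu+Wv$, then $u=A_1^{-\top}Z^\top A^\top x$ and $v=W^\top(x-Zu)$, so $[Z,W]$ is regular. The zero block is $W^\top AZ$, and the diagonal blocks of a regular block triangular matrix are regular. The second congruence is obtained in the same way.
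\end{proof}

Call a matrix $A$ \emph{$c$-simple} if
\[
\HH(A)\succeq-cI,\qquad\text{or}\qquad \HH(A)\preceq cI,\qquad\text{or}\qquad\|\SK(A)\|\le c .
\]
Compressions inherit this property. Call a matrix of order $2r$ \emph{metabolic} if it has an isotropic subspace of dimension $r$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[\bf (i)] Orthogonal matrices are admissible.
\item[\bf (ii)] Regular metabolic matrices are admissible.
\item[\bf (iii)] For each $a$ there is $b$ such that every $a$-regular $t^{-b}$-simple matrix is admissible.
\end{itemize}
\end{lemma}
\begin{proof}
(i) An orthogonal matrix $Q$ is orthogonally similar to a direct sum of entries $\pm1$ and plane rotations. For a rotation by $\theta$ with $|\cos\theta|\ge1/(8t)$, take $M=\operatorname{diag}(\mu,1/\mu)$, where $(\mu+1/\mu)|\cos\theta|=2$ and $1\le\mu\le16t$. The corresponding block of $MQ$ has determinant $1$ and trace $\pm2$, so it is annihilated by $(z\mp1)^2$. On all other blocks take $M=I$. There $\|I-Q^4\|\le1/(2t)$ and $\|I-Q^8\|\le1/t$. We obtain a $5$-regular SPD matrix $M_Q$ with
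\begin{equation}\label{orth}
\|(I-(M_QQ)^4)^2\|\le1/t,\qquad\|q(M_QQ)^2\|\le1/t .
\end{equation}

(ii) In a suitable orthonormal basis, $A=\left[\begin{smallmatrix}0&X\\Y&Z\end{smallmatrix}\right]$ with square blocks. The matrices $X$ and $Y$ are regular, since their inverses are blocks of $A^{-1}$. Congruence by $\tau^{-1}X^{-\top}\oplus\tau I$ gives
\[
\begin{bmatrix}0&I\\YX^{-\top}&\tau^2Z\end{bmatrix}.
\]
Let $A_0$ be this matrix with $\tau^2Z$ replaced by $0$. Write $YX^{-\top}=GQ$ with $G$ SPD and $Q$ orthogonal, and put $M=M_Q\oplus G^{-1}$. Then
\[
MA_0=\begin{bmatrix}0&M_Q\\Q&0\end{bmatrix},\qquad (MA_0)^2=M_QQ\oplus Q(M_QQ)Q^\top .
\]
By the first bound in \eqref{orth}, $A_0$ is admissible. It does not depend on $\tau$. We may therefore take for $\tau$ a fixed negative power of $t$ and apply Lemma \ref{lem:closure}(iii) and (i).

(iii) Put $c=t^{-b}$ and assume $4c\le t^{-a}$. If $\|\SK(A)\|\le c$, then $H=\HH(A)$ is $2a$-regular and $H=|H|^{1/2}\operatorname{sign}(H)|H|^{1/2}$. So $H$ is admissible with a constant depending only on $a$, and so is $A$ for large $b$.

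By a change of sign, it remains to treat $\HH(A)\succeq-cI$. Put
\[
\tilde A=A+2cI,\quad H=\HH(\tilde A)\succeq cI,\quad K=H^{-1/2}\SK(A)H^{-1/2},\quad D=I-K^2,
\]
and $S=H^{-1/2}D^{-1/4}$. (The matrix $(SS^\top)^{-1}$ is the geometric mean of $\tilde A$ and $\tilde A^\top$ in the sense of \cite{Drury}.) Then $Q=S^\top\tilde AS=D^{-1/2}(I+K)$ is orthogonal. For a unit vector $x$ and $y=H^{-1/2}x$,
\[
y^\top D^{-1}y=y^\top(I+K)^{-1}y=x^\top\tilde A^{-1}x\le2t^a,
\]
and hence
\[
\|S^\top x\|^2=y^\top D^{-1/2}y\le\|y\|\,(y^\top D^{-1}y)^{1/2}\le(2t^a/c)^{1/2}.
\]
It follows that $\|S^\top AS-Q\|\le2c\|S\|^2\le(8ct^a)^{1/2}$. For large $b$, part (i) and Lemma \ref{lem:closure}(iii) show that $S^\top AS$ is admissible. Finally, $S$ is regular because $S^{-1}=Q^\top S^\top\tilde A$.
\end{proof}

\subsection{Reduction to admissible blocks}

A compression of a regular matrix can be singular. The next lemma repairs this for simple compressions. Its proof is a quantitative form of the staircase reduction used for dissipative systems; see, e.g., \cite{AAM}.

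\begin{lemma}\label{lem:compress}
For each $a$ there is $b$ with the following property. Let $\|A\|\le1$ and $\|A^{-1}\|\le t^a$. Let $X\subset\R^n$ have codimension $k$, and suppose that $A_X$ is $t^{-b}$-simple. Then $A_V$ is admissible for some subspace $V\subset X$ of codimension at most $2k$ in $\R^n$.
\end{lemma}
\begin{proof}
Put $B=A_X$, $H=\HH(B)$, $K=\SK(B)$, $\eta=t^{-a}/4$ and $c=t^{-b}$, and assume $c\le\eta^6/32$. We have $Bx=Ax$ on $X\cap A^{-1}X$, which has codimension at most $k$ in $X$. Therefore
\begin{equation}\label{count}
\text{a subspace of $X$ on which $\|Bx\|\le3\eta\|x\|$ has dimension at most $k$.}
\end{equation}
We shall find $V$ with $\sigma_{\min}(A_V)\ge\eta^6/32$. This bound does not depend on $b$, so Lemma \ref{lem:basic}(iii) then applies for large $b$.

If $\|K\|\le c$, let $V$ be the spectral subspace of $H$ for the eigenvalues of modulus greater than $\eta$. Then $\sigma_{\min}(A_V)\ge\eta-c$, and \eqref{count} applies to $X\ominus V$.

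Otherwise we may assume $H\succeq-cI$. We decompose $X$ in three steps.
\begin{itemize}
\item Let $X_1$ be the spectral subspace of $H$ for the eigenvalues greater than $\eta$, and put $X'=X\ominus X_1$.
\item Let $X_2\subset X'$ be the singular subspace of the skew-symmetric matrix $K_{X'}$ for the singular values greater than $\eta$, and put $X''=X'\ominus X_2$. Both subspaces are invariant under $K_{X'}$.
\item Let $X_3\subset X''$ be the right singular subspace of $\Pi_{X_1}K|_{X''}$ for the singular values greater than $\eta$.
\end{itemize}
Put $V=X_1\oplus X_2\oplus X_3$. For $x\in X\ominus V$, each of $Hx$, $\Pi_{X'}Kx$ and $\Pi_{X_1}Kx$ has norm at most $\eta\|x\|$. So $\dim(X\ominus V)\le k$ by \eqref{count}.

Let $x=x_1+x_2+x_3\in V$ be a unit vector and put $\rho=(\|A_Vx\|+c)^{1/2}$. It suffices to prove $\rho\ge\eta^3/4$, and we may assume $\rho\le1$. Since $0\preceq H+cI\preceq2I$ and $x^\top(H+cI)x\le\rho^2$, we have
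\[
\|x_1\|\le\rho/\eta,\qquad\|(H+cI)x\|\le\sqrt2\rho .
\]
Thus $\|\Pi_VKx\|\le\rho^2+\sqrt2\rho\le3\rho$. As $\eta\le1/8$, it follows that $\|\Pi_VK(x_2+x_3)\|\le2\rho/\eta$. Projecting onto $X_2$ gives $\|x_2\|\le2\rho/\eta^2$. Projecting onto $X_1$ then gives $\eta\|x_3\|\le2\rho/\eta+\|x_2\|\le3\rho/\eta^2$. Adding the three bounds yields $1\le4\rho/\eta^3$.
\end{proof}

\begin{lemma}\label{lem:peel}
Every regular matrix $A$ of order $n$ satisfies
$A\cong\left[\begin{smallmatrix}R&*\\0&A'\end{smallmatrix}\right]$,
where $A'$ is admissible and $R$ is regular of order at most $n/3200$.
\end{lemma}
\begin{proof}
After scaling, $\|A\|\le1$ and $\|A^{-1}\|\le t^a$. Take $b$ from Lemma \ref{lem:compress}, and let $E$ be the spectral subspace of $\HH(A)$ for the eigenvalues below $-t^{-b}$. If $\dim E\ge n/3$, put $V=E$. Then $A_V$ is regular and $0$-simple, hence admissible. If $\dim E<n/3$, Lemma \ref{lem:compress} with $X=E^\perp$ gives an admissible $A_V$ with $\dim V\ge n/3$.

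In both cases Lemma \ref{lem:split} gives the stated form with $R$ of order at most $2n/3$. We repeat this step on $R$, twenty times in all, and merge the admissible blocks by Lemma \ref{lem:closure}(ii). This suffices because $(2/3)^{20}<1/3200$.
\end{proof}

Continuing until $R$ disappears could take about $\log n$ steps, and the constants would then depend on $n$. Instead, we shall make $R$ part of a metabolic block. The change of basis in the next proof can be arbitrarily ill-conditioned. This does no harm, since Lemma \ref{lem:basic}(ii) uses only the existence of an isotropic subspace.

\begin{lemma}\label{lem:witt}
For every $R\in\R^{r\times r}$ there is an orthogonal $Q\in\R^{r\times r}$ such that $R\oplus Q$ is metabolic.
\end{lemma}
\begin{proof}
The orthogonal group and the Grassmannian are compact, so it suffices to treat a dense set of matrices $R$. We assume that $R$ is nonsingular and that $C=R^{-\top}R$ has distinct eigenvalues. This set is dense, because the discriminant of the characteristic polynomial of $C$ is a rational function of $R$ that does not vanish identically. To see the latter, take a direct sum of blocks $\left[\begin{smallmatrix}0&1\\j&0\end{smallmatrix}\right]$ with $j=2,3,\dots$, together with $[1]$ if $r$ is odd.

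Let $N_<$, $N_0$ and $N_>$ be the real invariant subspaces of $C$ for the eigenvalues inside, on and outside $\T$. We have $C^\top RC=R$. Hence $C^{-1}$ is similar to $C^\top$, so $\dim N_<=\dim N_>=:l$. Also,
\[
x^\top Ry=(C^jx)^\top R\,(C^jy)\qquad\text{for all }j\in\mathbb Z .
\]
Letting $j\to\pm\infty$ shows that $N_<$ is isotropic, and that $x^\top Ry=y^\top Rx=0$ for $x\in N_0$ and $y\in N_<+N_>$.

Choose a basis of $N_0$ in which $C|_{N_0}$ is an orthogonal matrix $C_0$. Let $R_0$ be the matrix of the form $x^\top Ry$ in this basis. Then $R_0$ is nonsingular and $R_0=R_0^\top C_0$, so $R_0R_0^\top=R_0^\top R_0$. Consequently $R_0=|R_0|^{1/2}U|R_0|^{1/2}$ with $U$ orthogonal. Thus there is a basis matrix $F$ of $N_0$ with $F^\top RF=U$.

Put $Q=(-U)\oplus I_l\oplus(-I_l)$. The vectors $(x+Fz;\,z,y,y)$ with $x\in N_<$, $z\in\R^{r-2l}$ and $y\in\R^l$ form an isotropic subspace of $R\oplus Q$ of dimension $r$.
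\end{proof}

The matrix $Q$ will be taken out of the orthogonal matrix
\[
G_s=G_+\oplus G_-,\qquad G_\pm=(\pm I_{2s})\oplus\Omega_{2s},\qquad\Omega_{2s}=\begin{bmatrix}0&I_s\\-I_s&0\end{bmatrix}.
\]

\begin{lemma}\label{lem:absorb}
If $\left[\begin{smallmatrix}G_s&X\\0&R\end{smallmatrix}\right]$ is regular and the order $r$ of $R$ satisfies $2r\le s$, then this matrix is admissible.
\end{lemma}
\begin{proof}
Take $Q$ from Lemma \ref{lem:witt}. After an orthogonal similarity, $Q=Q_+\oplus Q_-$ with $\pm\HH(Q_\pm)\succeq0$. Let $r_\pm\le r$ be the orders of these blocks. Split $X$ into block rows $X_1,\dots,X_4$ of height $2s$.

Choose $U$ with $r_+$ orthonormal columns and $U^\top X_1=0$. The orthogonal complement of the columns of $X_2$ and $\Omega_{2s}X_2$ is invariant under $\Omega_{2s}$, and its dimension is at least $2s-2r\ge2r$. Hence there is $U'$ with orthonormal columns such that $U'^\top X_2=0$ and $U'^\top\Omega_{2s}U'=\Omega_{2r_+}$. Put
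\[
Z_+=\begin{bmatrix}Z_1\\Z_2\end{bmatrix},\qquad Z_1=U\,\HH(Q_+)^{1/2},\qquad Z_2=U'\begin{bmatrix}I\\\SK(Q_+)/2\end{bmatrix}.
\]
Then $Z_+$ is bounded, $Z_+^\top G_+Z_+=Q_+$, and $Z_1^\top X_1=Z_2^\top X_2=0$. Construct $Z_-$ in the same way from $X_3$, $X_4$, $-\HH(Q_-)$ and $\SK(Q_-)$.

Apply the second congruence of Lemma \ref{lem:split} to $G_\pm$ and $Z_\pm$. After a permutation of the blocks, we obtain
\[
\begin{bmatrix}G_s&X\\0&R\end{bmatrix}\cong\begin{bmatrix}G_+'\oplus G_-'&*\\0&Q\oplus R\end{bmatrix}.
\]
Here $G'_\pm$ are regular compressions of $G_\pm$, so they are $0$-simple, and $Q\oplus R$ is regular and metabolic. Lemmas \ref{lem:basic} and \ref{lem:closure} finish the proof.
\end{proof}

\begin{lemma}\label{lem:reserve}
Let $\|A\|\le1$ and $0<c\le1$. Suppose that $H=\HH(A)$ has at least $k$ eigenvalues above $c$ and at least $k$ below $-c$, and that $K=\SK(A)$ has at least $k$ singular values above $c$. Then, for $s=\lfloor k/100\rfloor$, there is $Z$ with $\|Z\|\le2/c$ and $Z^\top AZ=G_s$.
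\end{lemma}
\begin{proof}
Assume $s\ge1$. We successively choose $6s$ unit vectors with $x^\top Hx>c$, then $6s$ unit vectors with $x^\top Hx<-c$, and then $2s$ orthonormal pairs with $x^\top Ky>c$. Each choice is made in the subspace $L$ orthogonal to $v$, $Hv$ and $Kv$ for all vectors $v$ of the earlier choices. This is possible: $L$ has codimension at most $48s$, and since $96s<k$, it meets both spectral subspaces of $H$ nontrivially and satisfies $\|K_L\|>c$.

Rescaling and reordering these vectors gives a matrix $Z_0$ with $\|Z_0\|\le c^{-1/2}$ and
\[
Z_0^\top AZ_0=I_{6s}\oplus(-I_{6s})\oplus(\Omega_{4s}+F),\qquad F=F^\top,\quad\|F\|\le1/c .
\]
Let $F=F_+-F_-$ be the splitting into positive and negative parts. The map $x\mapsto(F_-^{1/2}x,F_+^{1/2}x,x)$ has norm at most $(2/c)^{1/2}$, and it pulls the form $I_{4s}\oplus(-I_{4s})\oplus(\Omega_{4s}+F)$ back to $\Omega_{4s}$. Together with the unused blocks $\pm I_{2s}$, this is $G_s$ up to a permutation.
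\end{proof}

\subsection{Convergence analysis of the ideal preconditioner}

\begin{proposition}\label{prop:all}
There is an absolute constant $a_0$ such that every matrix with $\|A\|\le1$ and $\|A^{-1}\|\le t$ is $a_0$-admissible.
\end{proposition}
\begin{proof}
Take $b$ from Lemma \ref{lem:compress} with $a=1$, and put $c=t^{-b}$. Let $E_+$ and $E_-$ be the spectral subspaces of $\HH(A)$ for the eigenvalues above $c$ and below $-c$. Let $E_0$ be the singular subspace of $\SK(A)$ for the singular values above $c$. Let $k$ be the least of the three dimensions. Choose $k$-dimensional subspaces $E_+',E_-',E_0'$ of these spaces, and put
\[
E=E_+'+E_-'+E_0'+\SK(A)E_0',\qquad X=(E+A^\top E)^\perp .
\]

The space $X$ has codimension at most $8k$. It is orthogonal to the whole of one of $E_+,E_-,E_0$, so $A_X$ is $c$-simple. Lemma \ref{lem:compress} gives $V\subset X$, of codimension at most $16k$, with $A_V$ admissible. Put $W=(AV)^\perp$. By Lemmas \ref{lem:split} and \ref{lem:closure}, $A_W$ is regular, and it suffices to show that it is admissible.

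We have $\dim W\le16k$. Moreover $W\supset E$, because $V\perp A^\top E$. Hence $A_W$ satisfies the hypotheses of Lemma \ref{lem:reserve} with the same $k$ and $c$. With $s=\lfloor k/100\rfloor$, Lemmas \ref{lem:reserve}, \ref{lem:split} and \ref{lem:peel} give
\[
A_W\cong\begin{bmatrix}G_s&*&*\\0&R&*\\0&0&A'\end{bmatrix},
\]
where $A'$ is admissible and the order $r$ of $R$ satisfies $r\le16k/3200<(s+1)/2$. Thus $2r\le s$, and the leading $2\times2$ block is admissible by Lemma \ref{lem:absorb}. (It is empty if $s=0$.) Lemma \ref{lem:closure} shows that $A_W$ is admissible. The lemmas were used an absolute number of times, so the resulting constant is absolute.
\end{proof}

We can now state the general result. The clauses on perturbations and on block structure will be used in Section \ref{sec:main}.

\begin{theorem}\label{thm:ideal}
There is an absolute constant $m\in\N$ with the following property. Let $t\ge2$, and let $A$ be a real matrix of any order with $\|A\|\le1$ and $\|A^{-1}\|\le t$. Then there is an SPD matrix $P$ with $\|P\|,\|P^{-1}\|\le t^m$ such that each matrix $B$ in \eqref{three} satisfies
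\[
\|(I-B^8)^m\|\le1/t .
\]
This remains true, with the same $P$, if $A$ is replaced by any real $A'$ with $\|A'-A\|\le t^{-m}$. If $A$ is block diagonal, then $P$ can be taken block diagonal, each block depending only on $t$ and the corresponding block of $A$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:all} to each diagonal block, and let $M$ be the direct sum of the resulting SPD matrices. Every exponent divides $a=a_0!$, so $A$ is $a$-admissible with matrix $M$ and exponent $a$. By Lemma \ref{lem:closure}(iii), there is an absolute $b$ such that $\|q(MA')^{2a}\|\le1/t$ whenever $\|A'-A\|\le t^{-b}$.

Put $m=2a(2a+1)b$ and $P=M^{-1}$. Then $\|q(P^{-1}A')^m\|\le t^{-2a-1}$. The other two preconditioned matrices are similar to $P^{-1}A'$ through matrices of condition number at most $t^{2a}$.
\end{proof}

For an arbitrary nonsingular $A$ and $0<\varepsilon\le1/2$, scale $A$ to norm one and take $t=\kappa(A)/\varepsilon$. This gives \eqref{target} with $\kappa(P)\le(\kappa(A)/\varepsilon)^{2m}$. The following form is suited to ill-conditioned systems.

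\begin{theorem}\label{thm:equiv}
Let $A$ be real and $P_0$ be SPD, and suppose that
\begin{equation}\label{infsup}
\text{the singular values of }P_0^{-1/2}AP_0^{-1/2}\text{ lie in }[1/\gamma,\gamma].
\end{equation}
Let $0<\varepsilon\le1/2$ and $t=\gamma^2/\varepsilon$. Then there is an SPD matrix $P$ with
$\gamma t^{-m}P_0\preceq P\preceq\gamma t^mP_0$
such that GMRES applied to $P^{-1/2}AP^{-1/2}$ satisfies
\[
\|\mathbf r_k\|\le\varepsilon^{\lfloor k/(8m)\rfloor}\|\mathbf r_0\| .
\]
\end{theorem}
\begin{proof}
Let $\hat P$ be given by Theorem \ref{thm:ideal} for $\hat A=\gamma^{-1}P_0^{-1/2}AP_0^{-1/2}$, and put $P=\gamma P_0^{1/2}\hat PP_0^{1/2}$. Then $P^{-1/2}AP^{-1/2}$ is orthogonally similar to $\hat P^{-1/2}\hat A\hat P^{-1/2}$.
\end{proof}

\begin{remark}\rm
Condition \eqref{infsup} is the usual criterion for the conjugate gradient method on the normal equations of the two-sided preconditioned system. Now let $A$ be real multilevel Toeplitz and let $Y$ be the anti-identity matrix. Suppose that $P_0$ commutes with $Y$, as real symmetric multilevel Toeplitz, circulant and Tau matrices do. Then \eqref{infsup} says exactly that the eigenvalues of $P_0^{-1}YA$ lie in $[-\gamma,-1/\gamma]\cup[1/\gamma,\gamma]$, which is the usual criterion for symmetrized MINRES. The sector condition \eqref{sector} implies \eqref{infsup} with $P_0=\HH(A)$.
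\end{remark}

\section{Applications to non-local evolutionary partial differential equations}\label{sec:pde}

We give a family of ill-conditioned systems that satisfy \eqref{infsup} although their symmetric part can be indefinite. Consider $\partial_t^\alpha u=\mathcal Lu+F$, with a Caputo derivative of order $0<\alpha<1$. Discretize $-\mathcal L$ by an SPD matrix $G$, and $\partial_t^\alpha$ by a convolution quadrature with $N$ steps of size $\tau$. The all-at-once matrix is
\begin{equation}\label{aao}
A=G\otimes I_N+I\otimes\tau^{-\alpha}T_N[g].
\end{equation}
Here $g$ has real coefficients, and is analytic in the unit disc and continuous on its closure. Put $g_0(z)=(1-z)^\alpha$.

\begin{assumption}\label{ass}
There is $\gamma_0$ such that $\gamma_0^{-1}\le|g(z)+\mu|/|g_0(z)+\mu|\le\gamma_0$ for all $|z|<1$ and $\mu>0$.
\end{assumption}

This holds for the fractional backward differentiation formulas \cite{Lubich}, where $g=\delta_\nu^\alpha$ with $\delta_\nu(z)=\sum_{j=1}^\nu(1-z)^j/j$ and $\nu\le6$. Indeed, $\delta_\nu(z)/(1-z)$ has no zero in the closed disc, and $|\arg\delta_\nu|<\pi$ in the open disc \cite[Chapter V]{HW}. Hence $|g+\mu|$ and $|g_0+\mu|$ are both comparable to $|g_0|+\mu$. For $\nu\ge3$ these formulas are not A-stable, so $\operatorname{Re}g$ takes negative values when $\alpha$ is close to $1$. In that case \eqref{sector} fails for $g$.

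\begin{proposition}\label{prop:pde}
Under Assumption \ref{ass}, the matrix \eqref{aao} satisfies \eqref{infsup} with
\[
P_0=G\otimes I_N+I\otimes\tau^{-\alpha}\HH(T_N[g_0]),\qquad\gamma=\gamma_0/\cos(\alpha\pi/2).
\]
Hence Theorem \ref{thm:equiv} applies, with constants independent of $G$, $N$ and $\tau$.
\end{proposition}
\begin{proof}
After diagonalizing $G$, it suffices to compare $T_N[f]$ with $T_N[w]$, where $f=g+\mu$, $f_0=g_0+\mu$, $w=\operatorname{Re}f_0$ and $\mu>0$. Identify vectors with polynomials of degree less than $N$, and put $\|u\|_w^2=\int_\T w|u|^2$. Since $|f_0|\le w/\cos(\alpha\pi/2)$, we have $|\int fu\bar v|\le\gamma\|u\|_w\|v\|_w$. This is the upper bound.

Let $\Pi$ truncate a power series to degree less than $N$. As $f_0$ is analytic, $\int f_0h\bar v=\int f_0(\Pi h)\bar v$ for bounded analytic $h$ and $\deg v<N$. Given $u$, put $v=\Pi(uf/f_0)$, so that $u=\Pi(vf_0/f)$. Then
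\[
\operatorname{Re}\int fu\bar v=\|v\|_w^2,\qquad
\|u\|_w^2=\operatorname{Re}\int f_0\,\frac{vf_0}{f}\,\bar u\le\gamma\|v\|_w\|u\|_w .
\]
Therefore $|\int fu\bar v|\ge\gamma^{-1}\|u\|_w\|v\|_w$, with $v\neq0$ if $u\ne0$. This is the lower bound.
\end{proof}

\section{Main results for multilevel Toeplitz systems}\label{sec:main}

We now ask what structure the preconditioner can have. In this section the generating function is continuous and the inverses are uniformly bounded, so the ill-conditioned systems of Section \ref{sec:pde} are not included.

\subsection{A sparse preconditioner for any number of levels}

The following lemma is an instance of Berg's technique \cite{Berg}. Let $C_l=J_l-e_1e_l^\top$ be the skew-circulant shift of order $l$.

\begin{lemma}\label{lem:berg}
For all $n,L\ge1$ there are an orthogonal matrix $Q_n$, with at most two nonzero entries in each row and column, and a direct sum $D_n$ of matrices $J_l$ and $C_l$ with $l<3L$, such that
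\[
\|Q_n^\top J_nQ_n-D_n\|\le\pi/(2L).
\]
\end{lemma}
\begin{proof}
If $n<2L$, take $Q_n=I$ and $D_n=J_n$. Otherwise put $k=\lfloor n/(2L)\rfloor$. For $1\le j\le k$ and $1\le i\le L$, let
\[
u_i^j=e_{(j-1)L+i},\qquad v_i^j=e_{n-jL+i}.
\]
Let $R$ rotate each plane $\operatorname{span}\{u_i^j,v_i^j\}$ by $\pi/(2L)$, from $u_i^j$ towards $v_i^j$, and fix the remaining vectors $e_{kL+1},\dots,e_{n-kL}$. Put $x_i^j=R^iu_i^j$ and $y_i^j=R^iv_i^j$. Then $x_L^j=v_L^j$ and $y_L^j=-u_L^j$.

The matrix $RJ_n$ sends $x_i^j\mapsto x_{i+1}^j$ and $y_i^j\mapsto y_{i+1}^j$ for $i<L$. It also sends
\[
x_L^1\mapsto0,\qquad x_L^{j+1}\mapsto y_1^j,\qquad y_L^j\mapsto-x_1^{j+1}\qquad(j<k).
\]
So it acts as $J_L$ on the list $x^1$, and as $C_{2L}$ on each list $(x^{j+1},y^j)$. On the list $(e_{kL+1},\dots,e_{n-kL},y^k)$ it acts as $C_{n-(2k-1)L}$. Take all these vectors as the columns of $Q_n$, and use $\|R-I\|\le\pi/(2L)$.
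\end{proof}

\begin{theorem}\label{thm:sparse}
Let $d\ge1$, and let $f\in C(\T^d)$ have real Fourier coefficients. Let $\gamma\ge\max\{1,\|f\|_\infty\}$ and $0<\varepsilon\le1/2$. There is $L=L(f,\gamma,\varepsilon)$ such that, for every $\mathbf n$ with $\|T_{\mathbf n}[f]^{-1}\|\le\gamma$, some SPD matrix $P$ has the following properties:
\begin{itemize}
\item[\bf (i)] $\kappa(P)\le(4\gamma^2/\varepsilon)^{2m}$;
\item[\bf (ii)] $P$ and $P^{-1}$ have at most $(12L)^d$ nonzero entries per row;
\item[\bf (iii)] left, two-sided and right preconditioned GMRES for $T_{\mathbf n}[f]$ satisfy $\|\mathbf r_k\|\le\varepsilon^{\lfloor k/(8m)\rfloor}\|\mathbf r_0\|$.
\end{itemize}
Here $m$ is the absolute constant of Theorem \ref{thm:ideal}.
\end{theorem}
\begin{proof}
Put $A=T_{\mathbf n}[f]/(2\gamma)$ and $t=4\gamma^2/\varepsilon$. Choose a trigonometric polynomial $\sum b_{\mathbf j}z^{\mathbf j}$ with real coefficients within uniform distance $t^{-m}/2$ of $f/(2\gamma)$. Then choose $L$ so that
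\[
\frac{\pi}{2L}\sum_{\mathbf j}(|j_1|+\dots+|j_d|)\,|b_{\mathbf j}|\le t^{-m}/2 .
\]
With the matrices of Lemma \ref{lem:berg}, and the notation for powers used in \eqref{toeplitz}, put
\[
Q=Q_{n_1}\otimes\cdots\otimes Q_{n_d},\qquad D=\sum_{\mathbf j}b_{\mathbf j}\,D_{n_1}^{(j_1)}\otimes\cdots\otimes D_{n_d}^{(j_d)} .
\]
All the Kronecker factors are contractions, so telescoping gives $\|Q^\top AQ-D\|\le t^{-m}$. Since $\|A\|\le1/2$ and $\sigma_{\min}(A)\ge1/(2\gamma^2)$, we get $\|D\|\le1$ and $\|D^{-1}\|\le4\gamma^2\le t$.

Up to a permutation, $D$ is block diagonal with blocks of order at most $(3L)^d$. Apply Theorem \ref{thm:ideal} to $D$, with $Q^\top AQ$ as the perturbed matrix, and let $\hat P$ be the resulting block diagonal matrix. Then $P=2\gamma Q\hat PQ^\top$ satisfies (i) and (iii). It satisfies (ii) because $Q$ has at most $2^d$ nonzero entries in each row and column.
\end{proof}

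The blocks of $D$ come from a finite list that does not depend on $\mathbf n$. Once the corresponding blocks of $\hat P$ are known, $P^{-1}$ is assembled and applied in $\mathcal O(n_1\cdots n_d)$ operations. The proof needs Theorem \ref{thm:ideal} to be dimension-free, because the block size is chosen after the tolerance $t^{-m}$.

\subsection{Toeplitz preconditioners for one and two levels}

The ideal preconditioners in \cite{Pestana,HHCL} are themselves Toeplitz. We therefore consider $P=T_n[g]$ with $g$ continuous and strictly positive. This matrix is Hermitian positive definite but need not be real, and from now on residuals may be complex. Since $\kappa(T_n[g])$ is bounded, optimality does not depend on the choice in \eqref{three}. We work with
\[
B_n=T_n[g]^{-1}T_n[f].
\]

\begin{theorem}\label{thm:two}
Let $d\le2$ and let $f\in C(\T^d)$ be stable. Then $f$ has a continuous argument $v$, and $T_n[g]$ with $g=|f|e^{-v}$ is an optimal preconditioner for $T_n[f]$.
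\end{theorem}
\begin{proof}
By Lemma \ref{lem:known}, $f$ has a continuous logarithm. The range $\Gamma$ of $f/g=e^{(1+\mathbf i)v}$ is a point or a compact arc of a logarithmic spiral. So $\mathbb C\setminus\Gamma$ is connected and contains $0$. For $\lambda\notin\Gamma$, the function $f-\lambda g$ is homotopic to $f$ through nonvanishing functions, and thus has a continuous logarithm.

The operators $T_\infty[(f-\lambda g)_\sigma]$ are therefore Fredholm for $\lambda\notin\Gamma$. They are invertible for $\lambda=0$ and for large $|\lambda|$. By the analytic Fredholm theorem, they are all invertible outside a set $\Lambda$ that has no accumulation point in $\mathbb C\setminus\Gamma$. The set $\Sigma=\Gamma\cup\Lambda$ is compact, omits $0$, and has connected complement. By Runge's theorem, there is a polynomial $p$ with $p(0)=1$ and $|p|<1/2$ on $\Sigma$.

By Lemma \ref{lem:known}(i), $f-\lambda g$ is stable whenever $|p(\lambda)|\ge1/2$. Stability bounds persist under small changes of $\lambda$, and $\|B_n\|$ is bounded. By compactness, $\|(\lambda-B_n)^{-1}\|\le C$ on $\{|p|\ge1/2\}$ for all large $n$. Cauchy's formula on the curve $\{|p|=1/2\}$ now gives $\|p(B_n)^j\|\le C'2^{-j}$ for all $j$.
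\end{proof}

\subsection{Failure of Toeplitz preconditioners for three or more levels}

We first record a criterion for stagnation.

\begin{lemma}\label{lem:stag}
Let $B_n$ be uniformly bounded matrices, and let $U\ni0$ be a bounded open subset of $\mathbb C$. Suppose that, for any $\lambda_1,\dots,\lambda_l\in\partial U$, any $\eta>0$ and all large $n$, there are orthonormal vectors $x_j$ with $\|(B_n-\lambda_j)x_j\|\le\eta$. Then, for every fixed $k$,
\begin{equation}\label{stag}
\lim_{n\to\infty}\ \sup_{\mathbf r_0\ne0}\frac{\|\mathbf r_k\|}{\|\mathbf r_0\|}=1 .
\end{equation}
\end{lemma}
\begin{proof}
By the maximum principle and the Hahn--Banach theorem, there is a probability measure $\mu$ on $\partial U$ with $\int p\,d\mu=p(0)$ for all polynomials $p$. Thus $\int|p|^2d\mu\ge|p(0)|^2$. By Carath\'eodory's theorem, a finitely supported probability measure on $\partial U$ satisfies the same inequality for $\deg p\le k$.

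Multiply that measure by $1-\theta$, and spread the mass $\theta>0$ over $k+1$ distinct points of $\partial U$. We obtain points $\lambda_j$ and weights $w_j$ such that $\|p\|_*=(\sum w_j|p(\lambda_j)|^2)^{1/2}$ is a norm on the polynomials of degree at most $k$, and $\|p\|_*^2\ge(1-\theta)|p(0)|^2$.

For the unit vector $\mathbf r_0=\sum\sqrt{w_j}\,x_j$,
\[
\Big\|p(B_n)\mathbf r_0-\sum_j\sqrt{w_j}\,p(\lambda_j)x_j\Big\|\le C\eta\|p\|_*,
\]
with $C$ independent of $p$, $n$ and $\eta$. Hence $\|\mathbf r_k\|\ge(1-C\eta)\sqrt{1-\theta}$ for large $n$. Let $\eta\to0$ and then $\theta\to0$.
\end{proof}

The example is built from
\[
\psi(z)=\sqrt2+z-z^{-1},\qquad\phi(z)=\psi(z)^2=z^2+2\sqrt2\,z-2\sqrt2\,z^{-1}+z^{-2}.
\]
On $\T$ we have $\operatorname{Re}\psi=\sqrt2$. So $|\phi|\ge2$, and $\phi$ has a smooth logarithm. Also $\phi(1/z)=\phi(-z)$. Since $\sigma_{\min}(T_j[\psi])\ge\sqrt2$ and $T_j[\phi]=T_j[\psi]^2-e_1e_1^\top-e_je_j^\top$, we have
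\begin{equation}\label{sections}
T_1[\phi]=0,\qquad\|T_j[\phi]^{-1}\|\le1\quad(j\ge2).
\end{equation}
In two variables $(x,y)\in\T^2$, the decomposition of $\N^2$ into antidiagonals gives
\begin{equation}\label{anti}
T_\infty[\phi(x/y)]=\bigoplus_{j\ge1}T_j[\phi].
\end{equation}

Let $\mathcal E$ be the open set of all $F\in C(\T^3)$ such that $T_\infty[F(\cdot,\zeta,\cdot)]$ is invertible on $\ell^2(\N^2)$ for every $\zeta\in\T$. These operators describe $T_n[F]$ near one edge of the cubic grid. By \eqref{sections} and \eqref{anti}, $\mathcal E$ contains
\[
F_\delta(z)=\phi(z_1/z_3)+\delta z_2^3,\qquad0<\delta<1 .
\]

\begin{lemma}\label{lem:loop}
No path in $\mathcal E$ joins $F_\delta$ to the constant $1$.
\end{lemma}
\begin{proof}
For $|w|\le\delta$, let $\ell_w\in C(\T^2)$ be a logarithm of $\phi(x/y)+w$ depending continuously on $w$. Suppose that a path exists. Functions in $\mathcal E$ do not vanish, so the path has the form $e^{h_s}$, $0\le s\le1$, with $h_s\in C(\T^3)$ continuous in $s$. Put $h_{s,\zeta}=h_s(\cdot,\zeta,\cdot)$. We may take $h_{0,\zeta}=\ell_{\delta\zeta^3}$, and $h_1$ is constant.

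Let $\mathcal X\subset C(\T^2)$ be the closed convex hull of all $h_{s,\zeta}$ and $\ell_w$. This set is compact. For $h\in\mathcal X$, the operator $W(h)=T_\infty[e^h]$ is Fredholm of index zero.

Let $X_l\subset\ell^2(\N^2)$ be the space of vectors supported on the first $l\geq1$ antidiagonals. For each $h$, the map $\Pi_{X_l^\perp}W(h)$ is onto $X_l^\perp$ for large $l$, since $\ker W(h)^*$ is finite-dimensional. Surjectivity is open in $h$ and persists as $l$ grows, so one $l$ serves for all of $\mathcal X$. The kernels $N(h)$ of these maps form a vector bundle of rank $\dim X_l$, which is trivial because $\mathcal X$ is compact and convex. Choose isomorphisms $V(h):X_l\to N(h)$ depending continuously on $h$, and put
\[
\Delta(h)=\det\big(W(h)V(h):X_l\to X_l\big).
\]
Then $\Delta$ is continuous, and $\Delta(h)\ne0$ whenever $W(h)$ is invertible. So the winding number of $\zeta\mapsto\Delta(h_{s,\zeta})$ does not depend on $s$. For $s=1$ it is zero.

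On the other hand, \eqref{sections} and \eqref{anti} give $N(\ell_w)=X_l$ and
\[
\Delta(\ell_w)=w\cdot\det V(\ell_w)\prod_{j=2}^l\det(T_j[\phi]+wI).
\]
The factor multiplying $w$ is continuous and has no zero in $|w|\le\delta$. The winding number for $s=0$ is therefore $3$, a contradiction.
\end{proof}

To use this obstruction we need a stable function. We obtain one by combining four functions like $F_\delta$, so that their contributions cancel at every corner of the grid.

\begin{lemma}\label{lem:example}
For some $\delta\in(0,1)$, a path in $\mathcal E$ joins $F_\delta$ to a stable trigonometric polynomial with real coefficients.
\end{lemma}
\begin{proof}
For small $\delta>0$, put
\begin{align*}
f(z)={}&\big(\phi(z_1/z_3)+\delta z_2^3\big)\big(\phi(z_1z_3)+\delta z_2^{-3}\big)\\
&\times\big(\phi(z_2/z_3)+\delta z_1^{-3}\big)\big(\phi(z_2z_3)+\delta z_1^3\big).
\end{align*}

\emph{Step 1: every $T_\infty[f_\sigma|_{z_i=\zeta}]$ is invertible.} For $i=3$ and $\delta=0$, the generating function is a product of functions of one variable with smooth logarithms. The operator is then invertible by \eqref{factor}. By compactness in $\zeta$, it remains so for small $\delta$.

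For $i=1,2$, write $y=z_3$ and let $x$ be the other free variable. The generating function has the form
\[
\big(\phi(\pm x/y)+\delta\xi\big)\big(\phi(\pm xy)+\delta\bar\xi\big)\big(\phi(\omega_1y)+\delta x^3\big)\big(\phi(\omega_2y)+\delta x^{-3}\big),
\]
where $\xi=\zeta^{\pm3}$ and $|\omega_1|=|\omega_2|=1$. Put $u=\phi(\pm xy)\phi(\omega_1y)\phi(\omega_2y)$. The Fourier series of $\log u$ is supported in $\N^2\cup(-\N^2)$, so division by $u$ does not affect invertibility, by \eqref{factor}. The quotient is $\phi(\pm x/y)+\rho$, where
\[
\rho=\delta\xi+\delta\,\phi(\pm x/y)\Big(\frac{\bar\xi}{\phi(\pm xy)}+\frac{x^3}{\phi(\omega_1y)}+\frac{x^{-3}}{\phi(\omega_2y)}\Big)+\mathcal O(\delta^2)
\]
uniformly. The Fourier coefficients of $\phi$ with indices $0$ and $\pm3$ vanish, so the middle term has mean zero. Thus
\begin{equation}\label{rho}
\|\rho\|_\infty=\mathcal O(\delta),\qquad\operatorname{mean}(\rho)=\delta\xi+\mathcal O(\delta^2).
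\end{equation}
By \eqref{sections} and \eqref{anti}, the operator with the corner row and column removed has an inverse of norm at most $2$. The Schur complement at the corner is $\delta\xi+\mathcal O(\delta^2)\ne0$. This proves the claim.

For $\sigma=(1,1,1)$ and $i=2$, the same argument joins $f$ to $F_\delta$ in $\mathcal E$. First deform $u$ to $1$ through $e^{s\log u}$. Then deform $\rho$ linearly to $\delta\zeta^3$, which preserves \eqref{rho}.

\emph{Step 2: every $T_\infty[f_\sigma]$ is Fredholm of index zero.} The Fredholm property follows from Step 1 and Lemma \ref{lem:known}(iii). Direct substitution gives
\[
f(z_1^{-1},z_2^{-1},z_3^{-1})=f(z_2,z_1,-z_3),\qquad f(z_1^{-1},z_2,z_3^{-1})=f(z_2,z_1^{-1},z_3).
\]
Using the first identity if $\sigma_1=\sigma_2$, and the second otherwise, we get
\[
f_\sigma(z_1^{-1},z_2^{-1},z_3^{-1})=f_\sigma(z_2,z_1,-\sigma_1\sigma_2z_3).
\]
The left side generates $T_\infty[f_\sigma]^*$. The right side generates an operator unitarily equivalent to $T_\infty[f_\sigma]$. So the index is zero.

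\emph{Step 3: removal of the kernels.} Suppose that some $W=T_\infty[f_\sigma]$ is not invertible. Choose nonzero $v\in\ker W$ and $w\in\ker W^*$. As functions in $H^2(\T^3)$ they are nonzero almost everywhere \cite[Chapter 3]{Rudin}, so $v\bar w$ has a nonzero Fourier coefficient. This means that $\langle W'v,w\rangle\ne0$ for $W'=T_\infty[z^{\mathbf j}]$ and some $\mathbf j$.

For small real $\eta\ne0$, a Schur complement identifies $\ker(W+\eta W')$ with the kernel of
\[
\eta\,\Pi_{\ker W^*}W'|_{\ker W}+\mathcal O(\eta^2):\ \ker W\to\ker W^* .
\]
This map is nonzero, so the dimension of the kernel drops. The perturbation adds a small real multiple of a monomial to $f$. For small $\eta$, it preserves the Fredholm property and the index of all eight operators, does not increase any kernel dimension, and stays in the same path component of $\mathcal E$. After finitely many such steps all eight operators are invertible, and Lemma \ref{lem:known}(i) gives stability.
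\end{proof}

\begin{theorem}\label{thm:three}
For every $d\ge3$ there is a stable trigonometric polynomial $f$ on $\T^d$ with real coefficients and the following property. For every strictly positive $g\in C(\T^d)$ and every $k$, GMRES applied to $T_n[g]^{-1}T_n[f]$ satisfies \eqref{stag}. In particular, no such $T_n[g]$ is an optimal preconditioner.
\end{theorem}
\begin{proof}
Take the polynomial of Lemma \ref{lem:example}, regarded as a function $f$ that does not depend on $z_4,\dots,z_d$. It is stable. Put $g_1=g(z_1,z_2,z_3,1,\dots,1)$ and
\[
\Sigma=\{\lambda\in\mathbb C:\ f-\lambda g_1\notin\mathcal E\}.
\]
This set is compact and omits $0$.

The functions with positive real part form a convex subset of $\mathcal E$. It contains $1$, and it contains $f+Rg_1$ for large $R>0$. A path from $0$ to $-R$ in $\mathbb C\setminus\Sigma$ would therefore join $f$ to $1$ in $\mathcal E$, contrary to Lemmas \ref{lem:loop} and \ref{lem:example}. So the component $U$ of $\mathbb C\setminus\Sigma$ containing $0$ is bounded.

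Let $\lambda\in\partial U$. For some $\zeta$, the operator $T_\infty[(f-\lambda g_1)(\cdot,\zeta,\cdot)]$ is a noninvertible limit of invertible operators, so it is not bounded below. Consider the Toeplitz operator generated by $f-\lambda g$ on the index set $\N\times\mathbb Z\times\N\times\mathbb Z^{d-3}$. The Fourier transform in the two-sided directions turns it into multiplication by a norm-continuous operator function, one value of which is the operator just found. Hence it is not bounded below either, and it maps suitable finitely supported unit vectors to arbitrarily small vectors.

Given $\lambda_1,\dots,\lambda_l\in\partial U$ and $\eta>0$, choose such vectors $x_j$. Translate them in the two-sided directions so that their supports are disjoint and lie in $\N^d$. For all large $n$ we then have $\|T_n[f-\lambda_jg]x_j\|\le\eta\min g$, and so $\|(B_n-\lambda_j)x_j\|\le\eta$. Lemma \ref{lem:stag} completes the proof.
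\end{proof}

For this $f$, symmetrized MINRES is optimal without any preconditioner, and GMRES is optimal with the preconditioner of Theorem \ref{thm:sparse}. It is the Toeplitz form of the preconditioner that has to be given up.

\begin{remark}\rm
In Theorem \ref{thm:two} one cannot require $T_n[g]$ to be real, even for $d=1$. The function $f=\psi^4$ is stable, and its argument at $e^{\mathbf i\theta}$ is $4\arctan(\sqrt2\sin\theta)$. If $g$ is positive, continuous and even in $\theta$, then $f/g$ traces a closed curve around $0$ as $\theta$ runs over $[-\pi/4,\pi/4]$. Long wave packets with disjoint supports satisfy the hypothesis of Lemma \ref{lem:stag} on this curve, so \eqref{stag} holds.
\end{remark}

\section{Conclusions}

As far as the existence of optimal SPD preconditioners is concerned, GMRES needs no sector condition. The condition number bound \eqref{infsup} used for the normal equations and for symmetrized MINRES is enough, once the preconditioner is replaced by a spectrally equivalent one. For real multilevel Toeplitz matrices with a stable continuous generating function, the preconditioner can be sparse. A Hermitian Toeplitz preconditioner with a positive continuous generating function is available for all such matrices exactly when there are at most two levels.

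We have not tried to reduce the constant $m$, and the value produced by the proof is far too large for computation. Its smallest possible value remains open. So does a fast realization of Theorem \ref{thm:equiv} for generating functions with zeros, such as those in Section \ref{sec:pde}.

\end{document}
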